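# Testing Product Distributions: Tight Bounds under Hellinger, KL and χ² Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constant factors, the sample complexity of identity and closeness testing of product distributions over $\Sigma^n$. The tester must accept pairs that are close in $\chi^2$, KL or Hellinger distance, and reject pairs that are $\epsilon$-far in total variation or Hellinger distance. Our bounds are tight simultaneously in $n$, $|\Sigma|$, $\epsilon$ and the tolerance. Apart from $\chi^2$-tolerant identity testing, Bhattacharyya, Gayen, Kandasamy and Vinodchandran (ALT '21) left the tolerant problems between $\Omega(n/\log n)$ and $O(N/\epsilon^2)$, where $N=n|\Sigma|$. At the tolerance they consider, the answer for Hellinger separation is $\Theta(N/(\epsilon^2\log N))$. For total variation separation, tolerance adds only $O(N)$ samples to the non-tolerant cost, however small $\epsilon$ is, and we find the exact order of the total. We also settle non-tolerant closeness testing over every alphabet.

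## 1 Introduction

This paper asks how many samples are needed to test a high-dimensional product distribution when small errors must be tolerated. In *identity testing*, a tester compares an unknown distribution $P$, available through samples, with an explicitly given distribution $Q$. In *closeness testing*, $Q$ too is available only through samples. For unrestricted distributions on $k$ points, separating $P=Q$ from total variation distance above $\epsilon$ takes $\Theta(\sqrt k/\epsilon^2)$ samples in the first problem [Pan08, VV14]. It takes $\Theta(\sqrt k/\epsilon^2+k^{2/3}/\epsilon^{4/3})$ samples in the second [CDVV14].

On the domain $\Sigma^n$ these bounds are exponential in $n$, so one has to assume some structure. The most basic assumption is that the coordinates are independent. Non-tolerant testing of binary product distributions was settled in [CDKS17, DP17]. Bhattacharyya, Gayen, Kandasamy and Vinodchandran [BGKV21] then studied general alphabets and tolerance in several distances. They showed that identity testing with $\chi^2$ tolerance takes $\Theta(\sqrt{n|\Sigma|}/\epsilon^2)$ samples.

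Their work leaves three gaps. First, their other tolerant problems are solved by learning the distributions with $O(n|\Sigma|/\epsilon^2)$ samples, while the lower bound $\Omega(n/\log n)$ involves neither $|\Sigma|$ nor $\epsilon$. Second, their non-tolerant closeness testers are shown to be optimal only for binary alphabets and total variation distance. Third, the tolerance is fixed at a third of the separation, and smaller tolerances are not studied. We close all three gaps.

### 1.1 Our Contributions

Write $\ell=|\Sigma|$, $N=n\ell$ and $\lg x=\ln(e+x)$. Theorems 2.3–2.6 give matching upper and lower bounds for every tolerance between $0$ and $\epsilon/3$. Tables 1 and 2 show the two ends of this range, which are the cases tabulated in [BGKV21]. Each entry is tight up to universal constants, for all $n\ge1$, $\ell\ge2$ and all $\epsilon$ below a universal constant.

**Table 1.** Identity testing. The first row is due to [BGKV21].

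| | $d_{\rm TV}>\epsilon$ | $\sqrt2\,d_{\rm H}>\epsilon$ |
|---|---|---|
| $P=Q$, or $d_{\chi^2}\le\epsilon^2/9$ | $\dfrac{\sqrt N}{\epsilon^2}$ | $\dfrac{\sqrt N}{\epsilon^2}$ |
| $d_{\rm KL}\le\epsilon^2/9$, or $\sqrt2\,d_{\rm H}\le\epsilon/3$ | $\dfrac{\sqrt N}{\epsilon^2}+\dfrac N{\log N}+\dfrac N{\lg^3(\epsilon^2\sqrt N)}$ | $\dfrac N{\epsilon^2\log N}$ |

**Table 2.** Closeness testing.

| | $d_{\rm TV}>\epsilon$ | $\sqrt2\,d_{\rm H}>\epsilon$ |
|---|---|---|
| $P=Q$ | $B:=\dfrac{\sqrt N}{\epsilon^2}+\min\Big\{\dfrac{N^{3/4}}{\epsilon},\dfrac{n\ell^{2/3}}{\epsilon^{4/3}}\Big\}$ | $\min\Big\{\dfrac{N^{3/4}}{\epsilon^2},\dfrac{n\ell^{2/3}}{\epsilon^{8/3}}\Big\}$ |
| $d_{\chi^2}\le\epsilon^2/9$, or $d_{\rm KL}\le\epsilon^2/9$, or $\sqrt2\,d_{\rm H}\le\epsilon/3$ | $B+\dfrac N{\lg(N/B)}$ | $\dfrac N{\epsilon^2\log N}$ |

#### Identity testing: $Q$ is known

- For Hellinger separation, tolerant testing is cheaper than learning by a factor $\log N$, and no more.
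- For total variation separation, $1/\epsilon^2$ does not multiply the nearly linear term. The cubed logarithm is necessary: when $\epsilon^2\sqrt N=\log N$, the complexity is $\Theta(N/(\log\log N)^3)$.
- KL and Hellinger tolerance differ once the tolerance is small. Tolerating $d_{\rm KL}\le\alpha^2$ costs the same as tolerating $2d_{\rm H}^2\le\alpha^2/\ln(\epsilon^2/\alpha^2)$.

#### Closeness testing: $Q$ is unknown

- Tolerance in $\chi^2$, KL and squared Hellinger distance has the same cost at every level.
- The term $N^{3/4}$ in the non-tolerant bounds of [BGKV21] is suboptimal for large alphabets. At constant $\epsilon$, the correct order changes to $n\ell^{2/3}$ once $\ell>n^3$.

A remark at the end of Section 4.2 of [BGKV21] states that their lower bounds for total variation separation extend to $\Omega(n/(\epsilon^2\log n))$. This extension does not hold: for $\ell=2$ and $\epsilon=n^{-1/5}$, our testers use $O(n/\log n)$ samples. Their stated theorems concern constant $\epsilon$ and are unaffected.

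Our theorems also cover total variation tolerance up to $\epsilon^2/18$. They do not cover $d_{\rm TV}\le\epsilon/3$ versus $d_{\rm TV}>\epsilon$, for which [BGKV21] quotes [CDKS17, BGMV20]. We do not treat Bayes nets.

### 1.2 Related Work

For $n=1$, Daskalakis, Kamath and Wright [DKW18] classified the pairs of distances that admit strongly sublinear testers. They treated the nearly linear cases at constant $\epsilon$ and left the dependence on $\epsilon$ open. Together with [DK16], their work gives the case $n=1$ of the non-tolerant Hellinger entry of Table 2. Canonne, Jain, Kamath and Li [CJKL22] found the trade-off between tolerance and separation in total variation up to a logarithmic factor, and asked for its analogue in other distances. The case $n=1$ of our theorems answers these two questions for $\chi^2$, KL and Hellinger tolerance.

Han, Jiao and Weissman [HJW16] gave an optimal additive estimator of $d_{\rm H}^2$. Using its error bound for testing costs $\epsilon^{-4}$ rather than $\epsilon^{-2}$. Tolerant testing in other statistical models is studied in [KMWB25]. Recent work on the total variation distance between product distributions [ABG26, AKVZ26] assumes that the marginals are given.

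Our proofs build on several earlier ideas. The test statistic is a variant of that of [CDVV14], with weights in the style of [ADK15] when $Q$ is known. Coordinatewise Poisson sampling and smoothing appear in [CDKS17, DP17, BGKV21]. Gaining a logarithm by estimating a smooth surrogate without bias is the method of [VV11, JVHW15, WY16, OSW16]. Our surrogate is a single explicit trigonometric function that approximates the distance multiplicatively and needs no sample splitting.

The lower bounds use moment matching, as in [WY16, CJKL22], and a large-alphabet variant of a Poisson reduction from [CDKS17]. For closeness testing we hide the discrepancy among heavier symbols, as in [CDVV14, DK16].

## 2 Preliminaries and Statements of Results

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ denotes a universal constant that may change from line to line. We set $0/0=0$. For distributions $P=(p_x)$ and $Q=(q_x)$, let

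$$d_{\rm TV}=\tfrac12\sum_x|p_x-q_x|,\qquad d_{\rm H}^2=\tfrac12\sum_x(\sqrt{p_x}-\sqrt{q_x})^2,$$

$$d_{\rm KL}=\sum_xp_x\ln\frac{p_x}{q_x},\qquad d_{\chi^2}=\sum_x\frac{(p_x-q_x)^2}{q_x}.$$

**Fact 2.1** (standard; see [DKW18, BGKV21]). We have $d_{\rm TV}^2\le2d_{\rm H}^2\le d_{\rm KL}\le d_{\chi^2}$ and $d_{\rm H}^2\le d_{\rm TV}$. For $P=\prod_iP_i$ and $Q=\prod_iQ_i$, the quantities $1-d_{\rm H}^2$ and $1+d_{\chi^2}$ are multiplicative over coordinates, and $d_{\rm KL}$ is additive. In particular, $d_{\rm H}^2(P,Q)\le\sum_id_{\rm H}^2(P_i,Q_i)$ and $d_{\chi^2}(P,Q)\ge\sum_id_{\chi^2}(P_i,Q_i)$. Finally, for $p,q\ge0$,

$$(\sqrt p-\sqrt q)^2\le\frac{(p-q)^2}{p+q}\le2(\sqrt p-\sqrt q)^2 .$$

**Definition 2.2.** Let $D\in\{d_{\chi^2},\,d_{\rm KL},\,2d_{\rm H}^2,\,2d_{\rm TV}\}$ and $d\in\{d_{\rm TV},\sqrt2\,d_{\rm H}\}$. Let $0<\epsilon\le1$ and $0\le\alpha\le\epsilon/3$. A *$D$-versus-$d$ tester* for product distributions over $\Sigma^n$ must say "yes" if $D(P,Q)\le\alpha^2$ and "no" if $d(P,Q)>\epsilon$, in each case with probability at least $2/3$.

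For every choice of $D$, a yes-instance satisfies $2d_{\rm H}^2(P,Q)\le\alpha^2$.

### 2.1 The Main Results

The distance $d$ enters the bounds through

$$u=\begin{cases}1&\text{if }d=d_{\rm TV},\\ \epsilon^2&\text{if }d=\sqrt2\,d_{\rm H},\end{cases}\qquad\qquad\delta=\epsilon\sqrt u .$$

The tolerance enters through

$$K=\begin{cases}\infty&\text{for identity testing with }D=d_{\chi^2},\\ (\epsilon^2/\alpha^2)\ln(\epsilon^2/\alpha^2)&\text{for identity testing with }D=d_{\rm KL},\\ \epsilon^2/\alpha^2&\text{in all other cases},\end{cases}$$

with $K=\infty$ when $\alpha=0$. Thus $K\ge9$. Put

$$M=\frac N{uK},\qquad m_0=\frac{\sqrt N}{\epsilon^2},\qquad m_1=\frac{\sqrt N}{\delta},\qquad m_2=\min\Big\{\frac{N^{3/4}}{\delta},\frac{n\ell^{2/3}}{\delta^{4/3}}\Big\},$$

and define

$$m_{\rm id}=m_0+\frac M{\lg(M/m_1)}+\frac M{K\lg^3\big(M/(Km_0)\big)},\qquad m_{\rm cl}=m_0+m_2+\frac M{\lg\big(M/(m_0+m_2)\big)} .$$

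The terms containing $M$ are zero when $K=\infty$. The following theorems hold for all $n\ge1$, $\ell\ge2$ and all choices in Definition 2.2. We begin with the upper bounds.

**Theorem 2.3** (identity tester). *There is a $D$-versus-$d$ identity tester that uses $m=O(m_{\rm id})$ samples and $O(mn+N)$ arithmetic operations.*

**Theorem 2.4** (closeness tester). *There is a $D$-versus-$d$ closeness tester that uses $m=O(m_{\rm cl})$ samples and $O(mn+N)$ arithmetic operations.*

Both sample bounds are optimal. Below, $\epsilon_0>0$ is a universal constant.

**Theorem 2.5** (identity testing lower bound). *For $\epsilon\le\epsilon_0$, every $D$-versus-$d$ identity tester needs $\Omega(m_{\rm id})$ samples.*

**Theorem 2.6** (closeness testing lower bound). *For $\epsilon\le\epsilon_0$, every $D$-versus-$d$ closeness tester needs $\Omega(m_{\rm cl})$ samples.*

The first row of each table is the case $K=\infty$, and the second is the case $K\asymp1$. In the second rows, Hellinger separation gives $M\asymp N/\epsilon^2$, and every $\lg$ above has order $\log N$. Total variation separation gives $M\asymp N$, and $\lg(M/m_1)\asymp\log N$ unless $m_0\ge N$, in which case $m_0$ dominates.

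## 3 Optimal Tolerant Testers

A *cell* is a pair $c=(i,j)$ consisting of a coordinate and a symbol. Write $p_c=P_i(j)$ and $q_c=Q_i(j)$. We first translate the two promises into statements about sums over the $N$ cells.

**Lemma 3.1.** *Let $t=u/(20N)$.*

1. *Every yes-instance satisfies $\sum_c\frac{(p_c-q_c)^2}{p_c+q_c}\le\frac94\alpha^2$.*
2. *Every no-instance satisfies $\sum_c\frac{(p_c-q_c)^2}{p_c+q_c+t}\ge0.9\,\epsilon^2$.*

*Proof.* (1) By multiplicativity and $\alpha^2\le1/9$,

$$\sum_id_{\rm H}^2(P_i,Q_i)\le-\ln(1-\alpha^2/2)\le\tfrac9{17}\alpha^2 .$$

By Fact 2.1, the sum over cells is at most four times this.

(2) Suppose first that $d=\sqrt2\,d_{\rm H}$. Without $t$, the sum exceeds $\epsilon^2$ by Fact 2.1. Adding $t$ to a denominator lowers that term by at most $t$, and $Nt=\epsilon^2/20$.

Now let $d=d_{\rm TV}$. Obtain $P',Q'$ from $P,Q$ by replacing each coordinate with a uniform symbol, independently with probability $\gamma=1/(40n)$. This channel is a mixture of the identity, with weight at least $39/40$, and another channel. Channels contract total variation, so the triangle inequality gives

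$$d_{\rm TV}(P',Q')\ge\big(\tfrac{39}{40}-\tfrac1{40}\big)d_{\rm TV}(P,Q)\ge0.95\,\epsilon .$$

Both $P'$ and $Q'$ are products, and $2\gamma/\ell=t$. Hence Fact 2.1 gives

$$0.9\,\epsilon^2\le2d_{\rm H}^2(P',Q')\le\sum_c\frac{(1-\gamma)^2(p_c-q_c)^2}{(1-\gamma)(p_c+q_c)+t}\le\sum_c\frac{(p_c-q_c)^2}{p_c+q_c+t}.\qquad\square$$

For total variation, the smoothing level $t$ does not depend on $\epsilon$. This is the source of the difference between the two columns of our tables.

Next we define the statistic for one cell. Let $(k)_j=k(k-1)\cdots(k-j+1)$. For real $L\ge1$, set

$$\kappa_L(k)=\sum_{j=1}^k\frac{(-1)^{j-1}2^{2j-1}L^{j-1}}{(2j)!}\,(k)_j .$$

For counts $X,Y$ with $S=X+Y\ge2$, let

$$Z_L(X,Y)=\frac{(X-Y)^2-S}{S(S-1)}\,\big(S-\kappa_L(S)\big),$$

and let $Z_L(X,Y)=0$ if $S\le1$. The next lemma is proved in Appendix A.

**Lemma 3.2.** *Let $X\sim{\rm Poi}(\lambda)$ and $Y\sim{\rm Poi}(\mu)$ be independent. Put $s=\lambda+\mu$ and $F=\mathrm E\,Z_L(X,Y)$. Then:*

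1. $\dfrac{(\lambda-\mu)^2}{s+3/L}\le F\le(\lambda-\mu)^2\min\Big\{\dfrac1s,\dfrac L3\Big\}$.
2. $\operatorname{Var}Z_L\lesssim F+e^{2L}\min\{1,s^2\}$.
3. *If $s\le9$, then* $\operatorname{Var}Z_L\lesssim F+L^2s^2\exp\big(C(L^2s)^{1/3}\big)$.

Thus $F$ is comparable to $(\lambda-\mu)^2/s$ even for cells whose expected count is only $1/L$. In general the variance pays a factor $e^{2L}$ for this. When $s\lesssim1/L$ it pays only $\exp(O(L^{1/3}))$, which explains the cubed logarithm in $m_{\rm id}$.

**Sampling.** Given an integer $m$, take $2m$ samples from each of $P$ and $Q$. If $Q$ is known, the tester generates its samples itself. For each distribution and each coordinate, draw an independent ${\rm Poi}(m)$ number, and count the symbols in that coordinate of that many samples. Abort if one of these numbers exceeds $2m$.

We always take $m\ge A\sqrt N$ for a large constant $A$, so the abort probability is at most $2ne^{-m/3}\le0.01$. Up to this error, we may therefore assume that we have mutually independent counts

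$$X_c\sim{\rm Poi}(\lambda_c),\qquad Y_c\sim{\rm Poi}(\mu_c),\qquad\lambda_c=mp_c,\quad\mu_c=mq_c .$$

Write $s_c=\lambda_c+\mu_c$ and $\tau=mt=mu/(20N)$.

Each term of $\kappa_L(S)$ is obtained from the previous one in $O(1)$ operations, and the counts sum to $O(mn)$. So both testers below take $O(mn+N)$ arithmetic operations. Their analysis ends with the following fact.

**Fact 3.3.** *Let $G>0$ and $\mathrm ET\ge0$. Suppose $\operatorname{Var}T\le c_*(G^2+G\,\mathrm ET)$ for a sufficiently small universal $c_*>0$. Then comparing $T$ with $G/3$ distinguishes $\mathrm ET\le G/4$ from $\mathrm ET\ge0.45\,G$ with probability at least $0.9$.*

This follows from Chebyshev's inequality, since $|\mathrm ET-G/3|\gtrsim G+\mathrm ET$ in both cases.

### 3.1 The Identity Tester

The tester gives more weight to cells that are light under $Q$. The weights are capped at a level $W$ set by the tolerance, and beyond the cap the tester increases $L$ instead.

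Let $W=\infty$ if $K=\infty$. Otherwise let $W=\epsilon^2/(9\alpha^2)$ for $D\in\{2d_{\rm H}^2,2d_{\rm TV}\}$, and let $W=\max\{\epsilon^2/(9\alpha^2),\,c_0K\}$ for $D=d_{\rm KL}$. Here $c_0$ is a small constant fixed in Lemma 3.4. In all cases $W\ge1$ and $W\gtrsim K$.

> **Algorithm 1.**
> 1. Set $m=\lceil A\,m_{\rm id}\rceil$ and obtain the counts $X_c,Y_c$.
> 2. For each cell, set $r_c=\max\{1,\,3/(\mu_c+\tau)\}$, $\;w_c=\min\{W,r_c\}$ and $L_c=r_c/w_c$.
> 3. Compute $T=\sum_cw_cZ_{L_c}(X_c,Y_c)$.
> 4. Say "yes" if $T\le m\epsilon^2/3$, and "no" otherwise.

Let $F_c=\mathrm E\,Z_{L_c}(X_c,Y_c)$.

**Lemma 3.4.** *Yes-instances have $\mathrm ET\le m\epsilon^2/4$, and no-instances have $\mathrm ET\ge0.45\,m\epsilon^2$.*

*Proof.* Since $w_c\ge1$ and $3/r_c\le\mu_c+\tau$, Lemma 3.2(1) gives

$$w_cF_c\ge\frac{(\lambda_c-\mu_c)^2}{s_c/w_c+3/r_c}\ge\frac{(\lambda_c-\mu_c)^2}{2(s_c+\tau)} .$$

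The claim for no-instances now follows from Lemma 3.1(2).

For yes-instances we use

$$w_cF_c\le(\lambda_c-\mu_c)^2\min\{W/s_c,\;1/\mu_c\}.\tag{1}$$

The first bound holds because $w_c\le W$. For the second, either $r_c=w_c=1$ and we use $s_c\ge\mu_c$, or $w_cL_c/3=1/(\mu_c+\tau)$.

If $\alpha=0$, then $\mathrm ET=0$. If $D=d_{\chi^2}$, then (1) and Fact 2.1 give $\mathrm ET\le m\alpha^2\le m\epsilon^2/9$. If $W=\epsilon^2/(9\alpha^2)$, then (1) and Lemma 3.1(1) give $\mathrm ET\le m\epsilon^2/4$.

The remaining case is $D=d_{\rm KL}$ with $W=c_0K$. Let $\phi(x)=x\ln x-x+1$. We claim that for all $x\ge0$,

$$(x-1)^2\min\Big\{\frac W{1+x},1\Big\}\lesssim\frac W{\ln(eW)}\,\phi(x).\tag{2}$$

For $x\le e^2$, use $\phi(x)\ge(x-1)^2/(2e^2)$ and $W\ge\ln(eW)$. For $x>e^2$, the left side is at most $x\min\{x,W\}$, while $\phi(x)\ge x\ln(ex)/3$. Moreover $\min\{x,W\}/\ln(ex)\le W/\ln(eW)$, because $x/\ln(ex)$ increases on $[1,\infty)$. This proves (2).

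Apply (2) with $x=p_c/q_c$. Cells with $q_c=0$ have $p_c=0$ and contribute nothing. Since $\sum_cq_c\phi(p_c/q_c)=d_{\rm KL}(P,Q)$, we obtain $\mathrm ET\lesssim m\alpha^2W/\ln(eW)$. Also $W\ge\epsilon^2/(9\alpha^2)\ge1$ implies $\ln(eW)\ge\frac13\ln(\epsilon^2/\alpha^2)$. Hence $\mathrm ET\le Cc_0m\epsilon^2$, and we choose $c_0=1/(4C)$. $\square$

**Lemma 3.5.** *Let $L=\max\{1,3/(W\tau)\}$. For a universal constant $C_1$,*

$$\operatorname{Var}T\lesssim N\exp\big(C_1(L/W)^{1/3}\big)+(1+1/\tau)\,e^{2L}\,\mathrm ET .$$

*Proof.* We have $L_c\le L$ and $w_c\le1+3/\tau$. Let $V_c=w_c^2\operatorname{Var}Z_{L_c}(X_c,Y_c)$. There are three kinds of cells.

- Suppose $s_c\ge3\mu_c$. Then $\lambda_c-\mu_c\ge s_c/3$, so Lemma 3.2(1) gives $F_c\ge\min\{1,s_c^2\}/36$. By Lemma 3.2(2), $V_c\lesssim e^{2L}w_c^2F_c$.
- Suppose $s_c<3\mu_c$ and $r_c=1$. Then $w_c=L_c=1$, and Lemma 3.2(2) gives $V_c\lesssim F_c+1$.
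- Suppose $s_c<3\mu_c$ and $r_c>1$. Then $s_c\le r_cs_c\le9$. Either $L_c=1$ or $L_c=r_c/W$, so $L_c^2s_c\le9\max\{1,L/W\}$. Since $w_cL_cs_c\le9$, Lemma 3.2(3) gives $V_c\lesssim w_c^2F_c+\exp(C_1(L/W)^{1/3})$.

The cells are independent, so summing these bounds proves the lemma. $\square$

*Proof of Theorem 2.3.* We apply Fact 3.3 with $G=m\epsilon^2$. Note that $G^2/N=(m/m_0)^2$ and $G\tau=(m/m_1)^2/20$. By Lemmas 3.4 and 3.5, it suffices to make each of

$$\frac{m/m_0}{\exp(C_1(L/W)^{1/3})},\qquad\frac{m/m_1}{e^L},\qquad\frac{m\epsilon^2}{e^{2L}}\tag{3}$$

larger than a suitable constant. We show that each is $\gtrsim A$. Since $m_1\le m_0$, this is immediate if $K=\infty$, where $L=1$.

Otherwise put $x=M/m_1$ and $y=M/(Km_0)$. As $3/(W\tau)\lesssim M/m$, we have

$$L\le1+\frac CA\min\{\lg x,\;K\lg^3y\}.$$

For large $A$ it follows that

$$e^L\lesssim(e+x)^{1/2},\qquad\exp\big(C_1(L/W)^{1/3}\big)\lesssim(e+y)^{1/2}.$$

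On the other hand,

$$\frac m{m_0}\ge A\Big(1+\frac y{\lg^3y}\Big)\gtrsim A(e+y)^{1/2},\qquad\frac m{m_1}\ge A\Big(1+\frac x{\lg x}\Big)\gtrsim A(e+x)^{1/2}.$$

This handles the first two ratios in (3). For the third, $x=\epsilon\sqrt N/(K\sqrt u)\le\sqrt N$, so $e^{2L}\lesssim\sqrt N\le m\epsilon^2/A$. $\square$

### 3.2 The Closeness Tester

When $Q$ is unknown, all cells receive the same weight and the same $L$.

> **Algorithm 2.**
> 1. Set $m=\lceil A\,m_{\rm cl}\rceil$ and obtain the counts $X_c,Y_c$.
> 2. Set $L=\max\{1,\,27/(K\tau)\}$, $\;\rho=\min\{1,L\tau/3\}$ and $G=\rho m\epsilon^2$.
> 3. Compute $T=\sum_cZ_L(X_c,Y_c)$.
> 4. Say "yes" if $T\le G/3$, and "no" otherwise.

*Proof of Theorem 2.4.* We have $\rho\ge9/K=9\alpha^2/\epsilon^2$. By Lemmas 3.1(1) and 3.2(1), yes-instances satisfy $\mathrm ET\le\frac94m\alpha^2\le G/4$. Since $s_c+3/L\le(s_c+\tau)/\rho$, Lemmas 3.1(2) and 3.2(1) show that no-instances satisfy $\mathrm ET\ge0.9\,G$.

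Because $\sum_cs_c=2mn$, Lemma 3.2(2) gives

$$\operatorname{Var}T\lesssim\mathrm ET+e^{2L}\min\{N,mn\}.\tag{4}$$

Put $x=M/(m_0+m_2)$. Then $L\le1+540M/m\le1+(540/A)\lg x$, so $e^L\lesssim(e+x)^{1/2}$ for large $A$. Also $m/(m_0+m_2)\ge A(1+x/\lg x)$. Therefore $m\ge A'e^L(m_0+m_2)$, where the constant $A'\ge1$ can be made as large as we wish by increasing $A$.

Since $L\ge1$, we have $G\ge\min\{m\epsilon^2,\;m^2\delta^2/(60N)\}$. The inequality $m\ge A'e^Lm_0$ gives $(m\epsilon^2)^2\ge(A'e^L)^2N$. The inequality $m\ge A'e^Lm_2$ gives

$$\frac{m^4\delta^4}{N^2}\ge(A'e^L)^4N\qquad\text{or}\qquad\frac{m^4\delta^4}{N^2}\ge(A'e^L)^3mn,$$

according to which term attains the minimum in $m_2$. Hence $G^2\gtrsim A'^2e^{2L}\min\{N,mn\}$, and in particular $G\gtrsim A'$. By (4), Fact 3.3 applies. $\square$

## 4 Lower Bounds

If $N$ is below a constant $N_0$, then $m_{\rm id}$ and $m_{\rm cl}$ are $O(1/\epsilon^2)$. That many samples are already needed to distinguish ${\rm Bern}(1/2)$ from ${\rm Bern}(1/2+2\epsilon)$ in one coordinate. So we assume throughout that $N$ is large.

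We first turn arrays of Poisson rates into product distributions. Identify $\Sigma$ with $\{0,\dots,\ell-1\}$, and let $N'=n(\ell-1)\ge N/2$.

**Definition 4.1** (construction of $\Phi(p)$). Let $p=(p_{ij})$ be a nonnegative array with $1\le i\le n$ and $1\le j\le\ell-1$. Draw independent ${\rm Poi}(p_{ij})$ counts. Set coordinate $i$ to $j$ if row $i$ has count $1$ in column $j$ and count $0$ elsewhere. If there is no such $j$, set it to $0$. Let $\Phi(p)$ be the law of the resulting string.

The law $\Phi(p)$ is a product distribution. Its $i$-th marginal gives symbol $j\ge1$ probability $p_{ij}e^{-|p_i|}$, where $|p_i|=\sum_jp_{ij}$. In this section, cells are the $N'$ positions of the array.

For $P=\Phi(p)$ and $Q=\Phi(q)$, data processing and the standard formulas for Poisson laws give

$$\begin{aligned}d_{\rm H}^2(P,Q)\le d_{\rm TV}(P,Q)&\le\sum_c|p_c-q_c|,\\ d_{\rm KL}(P,Q)&\le\sum_cq_c\,\phi(p_c/q_c),\\ \ln\big(1+d_{\chi^2}(P,Q)\big)&\le\sum_c(p_c-q_c)^2/q_c,\end{aligned}\tag{5}$$

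where again $\phi(x)=x\ln x-x+1$.

Independent ${\rm Poi}(mp_c)$ counts suffice to simulate $m$ samples from $\Phi(p)$. Assign each counted point to one of $m$ rounds uniformly at random, and apply Definition 4.1 in each round.

### 4.1 The Hard Instances

Fix an integer $J\ge0$ and reals $R\ge4$, $z>0$ and $0<\theta\le1$. Put $h=\theta z$, and $x_j=Rzj^2$ for $0\le j\le J$. Let $I_1,\dots,I_J$ be the Lagrange basis polynomials for the nodes $x_1,\dots,x_J$. Write $\langle x\rangle$ for the unit point mass at $x$. For $0<|\xi|\le z$, define

$$\nu_\xi=\langle\xi\rangle-\sum_{j=1}^J\frac{\xi^2}{x_j^2}\,I_j(\xi)\,\langle x_j\rangle,\qquad\omega(\xi)=\prod_{j=1}^J\Big(1-\frac\xi{x_j}\Big).$$

**Claim 4.2.**

1. *We have $|I_j(\xi)|\le4$. Both $\omega(\xi)$ and $\nu_\xi(\mathbb R)$ lie in $[1/2,2]$.*
2. *We have $\int x\,d\nu_\xi=\xi\,\omega(\xi)$, and $\int x^k\,d\nu_\xi=0$ for $2\le k\le J+1$.*
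3. *For $k\ge J+2$, we have $\big|\int x^k\,d\nu_\xi\big|\le4k\,\xi^2\max\{|\xi|,x_J\}^{k-2}$.*

*Proof.* We have $\sum_j|\xi|/x_j\le\pi^2/24<1/2$, which bounds $\omega(\xi)$. Next,

$$|I_j(0)|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le2,$$

so $|I_j(\xi)|\le2e^{1/2}\le4$. Consequently $|\nu_\xi(\mathbb R)-1|\le\sum_j1/(4j^4)<1/2$. This proves (1).

The polynomial $1-x\sum_jI_j(x)/x_j$ has degree at most $J$, equals $1$ at $0$, and vanishes at $x_1,\dots,x_J$. It therefore equals $\omega$, which gives the first moment. For $k\ge2$,

$$\int x^k\,d\nu_\xi=\xi^2\Big(\xi^{k-2}-\sum_jI_j(\xi)\,x_j^{k-2}\Big).$$

Interpolation is exact when $k-2\le J-1$, which proves (2). The triangle inequality and $1+4J\le4k$ give (3). $\square$

We now define two signed measures on pairs $(\lambda,\mu)$ of nonnegative rates.

- Let $\nu=\nu_h/\omega(h)+\nu_{-h}/\omega(-h)$. The measure $\sigma_1$ is the image of $\nu-\nu(\mathbb R)\langle0\rangle$ under $x\mapsto(z+x,z)$.
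- The measure $\sigma_2$ is obtained from $\nu_z$ by replacing each $\langle x\rangle$ with $\langle((1-\theta)x,x)\rangle+\langle((1+\theta)x,x)\rangle-2\langle(x,x)\rangle$.

The first keeps $\mu$ fixed, as identity testing requires. The second keeps $\lambda/\mu$ bounded, which controls the $\chi^2$ distance.

Let $\sigma$ be either measure. It has total mass zero, so its positive and negative parts $\sigma^+$ and $\sigma^-$ have a common mass $\Gamma$. The atoms at $(z\pm h,z)$ have weight at least $1/2$, and the atom at $(z,z)$ has weight at most $-1/2$. These three weights are $O(1)$ in absolute value. The atoms arising from $x_j$ have absolute weight $O(h^2/x_j^2)$ in $\sigma_1$ and $O(z^2/x_j^2)$ in $\sigma_2$. Since $\sum_j1/x_j\lesssim1/(Rz)$, we obtain

$$\Gamma\asymp1,\qquad\int\mu\,d\sigma^+\lesssim z,\qquad\int|\lambda-\mu|\,d\sigma^+\lesssim h.\tag{6}$$

Off the diagonal $\lambda=\mu$, the measure $\sigma^-$ has only atoms arising from the nodes $x_j$. Hence

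$$\begin{gathered}\int|\lambda-\mu|\,d\sigma_1^-\lesssim\frac{h^2}{Rz},\qquad\int\frac{(\lambda-\mu)^2}\mu\,d\sigma_2^-\lesssim\frac{h^2}{Rz},\\ \int\mu\,\phi(\lambda/\mu)\,d\sigma_1^-\lesssim\sum_j\frac{h^2}{x_j}\ln(1+Rj^2)\lesssim\frac{h^2\ln R}{Rz}.\end{gathered}\tag{7}$$

The constants in (6) and (7) do not depend on $J,R,z,\theta$.

**The priors.** Consider a tester that takes $m\ge1$ samples from each unknown distribution. We choose a small constant $v_0\le1/2$ and large constants $A_0,A_1$, in that order. Set

$$(v,\theta)=\begin{cases}\big(v_0,\ \epsilon\sqrt{A_0/v_0}\big)&\text{if }d=d_{\rm TV},\\ \big(A_0\epsilon^2,\ 1\big)&\text{if }d=\sqrt2\,d_{\rm H},\end{cases}\qquad z=\frac{mv}{N'},\qquad R=A_1K .$$

In both cases $\theta^2v=A_0\epsilon^2$. For $\epsilon\le\epsilon_0:=\sqrt{v_0/A_0}$, we have $v\le v_0$ and $\theta\le1$. When $K=\infty$ we use only $J=0$, and $R$ plays no role.

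For identity testing, take $\sigma=\sigma_1$ and $\eta=0$. For closeness testing, take $\eta=\min\{1/2,m/\ell\}$, with $\sigma=\sigma_2$ if $D\in\{d_{\chi^2},d_{\rm KL}\}$ and $\sigma=\sigma_1$ otherwise.

Let $\Pi_0$ be the law of $(\zeta,\zeta)$, where $\zeta$ is exponential with mean $1$. Define

$$\Pi^\pm=(1-\eta)\,\sigma^\pm/\Gamma+\eta\,\Pi_0 .$$

For either sign, draw $(\lambda_c,\mu_c)$ independently from that prior for each cell. Set $p=\lambda/m$, $q=\mu/m$, $P=\Phi(p)$ and $Q=\Phi(q)$. For identity testing every $q_c$ equals $v/N'$, so $Q$ is the same fixed distribution under both priors.

**Lemma 4.3.** *Under $\Pi^-$, the pair $(P,Q)$ is a yes-instance with probability at least $0.9$. Under $\Pi^+$, it is a no-instance with probability at least $0.9$.*

*Proof.* We start with $\Pi^+$. Call a cell *depleted* if its rates are $(z-h,z)$. By (6), there are universal constants $c_1,C_2>0$ such that each of the following events has probability at least $0.99$.

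- At least $c_1N'$ cells are depleted. This follows from Chebyshev's inequality, since each cell is depleted with probability $\gtrsim1$ and $N$ is large.
- At most $c_1n/2$ rows have $|q_i|>C_2$. Indeed, $\mathrm E|q_i|\lesssim(\ell-1)(z+\eta)/m\le v/n+1$, and we apply Markov's inequality twice.
- We have $\sum_c|p_c-q_c|\le\theta/2$. Indeed, the mean of this sum is $\lesssim N'h/m=\theta v$, and we choose $v_0$ small.

Assume all three events occur. Let $\beta_i$ and $\beta_i'$ be the total probabilities of the depleted symbols under $Q_i$ and $P_i$, respectively. At least $c_1N'/2$ depleted cells lie in rows with $|q_i|\le C_2$, and every depleted cell has $q_c=v/N'$. So $v\lesssim\sum_i\beta_i\le v$.

For a depleted cell $(i,j)$,

$$\frac{P_i(j)}{Q_i(j)}=(1-\theta)e^{|q_i|-|p_i|}\le(1-\theta)e^{\theta/2}\le1-\frac\theta2 .$$

Let $\mathcal E$ be the event that some coordinate shows a depleted symbol. Then $Q(\mathcal E)\le v$, and telescoping gives

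$$Q(\mathcal E)-P(\mathcal E)=\prod_i(1-\beta_i')-\prod_i(1-\beta_i)\ge(1-v)\sum_i(\beta_i-\beta_i')\gtrsim\theta v .$$

It follows that

$$d_{\rm TV}(P,Q)\gtrsim\theta v,\qquad\sqrt2\,d_{\rm H}(P,Q)\ge\sqrt{Q(\mathcal E)}-\sqrt{P(\mathcal E)}\gtrsim\theta\sqrt v .$$

For either choice of $d$, this gives $d(P,Q)\gtrsim\epsilon\sqrt{A_0v_0}$. We choose $A_0$ so large that $d(P,Q)>\epsilon$.

Now consider $\Pi^-$. If $J=0$, it is supported on the diagonal, so $P=Q$. Otherwise we use (7) and the identity $N'h^2/(mz)=A_0\epsilon^2$. For identity testing with $D=d_{\rm KL}$, the second sum in (5) has mean

$$\lesssim\frac{A_0\epsilon^2\ln(A_1K)}{A_1K}\lesssim\alpha^2\,\frac{A_0\ln A_1}{A_1}.$$

In the other cases, use the first sum in (5) if $\sigma=\sigma_1$, and the third if $\sigma=\sigma_2$, recalling that $d_{\rm KL}\le d_{\chi^2}$. That sum has mean $\lesssim A_0\epsilon^2/(A_1K)=\alpha^2A_0/A_1$. For large $A_1$, Markov's inequality makes the relevant sum at most $\alpha^2/2$ with probability at least $0.9$. Then (5) gives $D(P,Q)\le\alpha^2$. $\square$

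The constants $v_0,A_0,A_1$ are now fixed, and we absorb them into $\lesssim$ and $\asymp$. In particular,

$$z\asymp\frac{mu}N,\qquad h\asymp\frac{m\delta}N,\qquad\frac{h^2}z\asymp\frac{m\epsilon^2}N,\qquad Rz\asymp\frac mM\ \text{ if }K<\infty.\tag{8}$$

Let $O^\pm$ be the law of the pair of Poisson counts in one cell when its rates are drawn from $\Pi^\pm$. Put

$$\Delta=d_{\rm TV}\big((O^+)^{\otimes N'},(O^-)^{\otimes N'}\big).$$

The tester's samples can be simulated from these counts. By Lemma 4.3, a correct tester says "yes" with probability at least $0.6$ under $\Pi^-$ and at most $0.4$ under $\Pi^+$. Therefore **the existence of a correct tester implies $\Delta\ge0.2$.** The next lemma bounds $\Delta$ from above.

**Lemma 4.4.**

1. *For identity testing, if $\max\{z,x_J\}\le(J+1)/100$, then $\Delta\lesssim(m/m_1)^2e^{-J}$.*
2. *For identity testing, if $\max\{h,x_J\}^2/z\le(J+1)/100$, then $\Delta^2\lesssim(m/m_0)^2e^{-J}$.*
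3. *For closeness testing, if $\max\{z,x_J\}\le(J+1)/100$, then $\Delta^2\lesssim\big((m/m_2)^3+(m/m_2)^4\big)e^{-J}$.*

*Proof.* We use the tail bound

$$\sum_{k\ge J}\frac{y^k}{k!}\le e^{-2J}\exp(e^2y)\le e^{1-J}\qquad\text{for }0\le y\le0.12\,(J+1).\tag{9}$$

By Claim 4.2, the centered moments $\gamma_k=\int(\lambda-z)^k\,d\sigma_1$ satisfy

$$\gamma_k=0\quad(0\le k\le J+1),\qquad|\gamma_k|\le16k\,h^2\max\{h,x_J\}^{k-2}\quad(k\ge J+2).\tag{10}$$

Let $H=\max\{z,x_J\}$ and $\gamma_{a,b}=\int\lambda^a\mu^b\,d\sigma$. For both choices of $\sigma$, writing $k=a+b$,

$$\gamma_{a,b}=0\quad(k\le J+1),\qquad|\gamma_{a,b}|\le16k\,2^kh^2H^{k-2}\quad(k\ge J+2).\tag{11}$$

For $\sigma_1$, this follows from (10) by expanding $\lambda^a$ around $z$. For $\sigma_2$,

$$\gamma_{a,b}=\big((1-\theta)^a+(1+\theta)^a-2\big)\int x^k\,d\nu_z .$$

The first factor vanishes for $a\le1$ and lies in $[0,2^a\theta^2]$ otherwise, so Claim 4.2 gives (11).

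Now define

$$f(a,b)=\int e^{-\lambda-\mu}\frac{\lambda^a\mu^b}{a!\,b!}\,d\sigma,$$

so that $O^+-O^-=(1-\eta)f/\Gamma$. Suppose $H\le(J+1)/100$. Expanding the exponential and using (11) and (9), we get

$$\sum_{a,b}2^{a+b}|f(a,b)|\le\sum_{a,b}\frac{3^{a+b}|\gamma_{a,b}|}{a!\,b!}\lesssim h^2\sum_{k\ge J}\frac{(12H)^k}{k!}\lesssim h^2e^{-J}.\tag{12}$$

*Part (1).* Total variation is subadditive over cells, so (12) gives $\Delta\lesssim Nh^2e^{-J}$. By (8), $Nh^2\asymp(m/m_1)^2$.

For the other two parts we use $\Delta^2\le N'd_{\rm KL}(O^+,O^-)\le Nd_{\chi^2}(O^+,O^-)$.

*Part (2).* Write $\psi_\lambda$ for the probability mass function of ${\rm Poi}(\lambda)$. The atom of $\sigma^-$ at $(z,z)$ gives $O^-(a,b)\gtrsim\psi_z(a)\psi_z(b)$. Also,

$$\sum_a\frac{\psi_\lambda(a)\psi_{\lambda'}(a)}{\psi_z(a)}=\exp\Big(\frac{(\lambda-z)(\lambda'-z)}z\Big).$$

Integrate this identity against $\sigma_1$ in both variables. Using (10) and (9), we get

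$$d_{\chi^2}(O^+,O^-)\lesssim\sum_k\frac{\gamma_k^2}{k!\,z^k}\lesssim\frac{h^4}{z^2}\sum_{k\ge J}\frac{(\max\{h,x_J\}^2/z)^k}{k!}\lesssim\frac{h^4}{z^2}e^{-J}.$$

By (8), $Nh^4/z^2\asymp(m/m_0)^2$.

*Part (3).* The component $\Pi_0$ gives

$$O^-(a,b)\ge\eta\int_0^\infty e^{-3x}\frac{x^{a+b}}{a!\,b!}\,dx\ge\eta\,3^{-(a+b+1)} .$$

So (12) implies $d_{\chi^2}(O^+,O^-)\lesssim h^4e^{-2J}/\eta$. Finally, by (8),

$$\frac{Nh^4}\eta\asymp\frac{m^4\delta^4}{N^3}+\frac{m^3\delta^4}{n^3\ell^2}\le\Big(\frac m{m_2}\Big)^4+\Big(\frac m{m_2}\Big)^3.\qquad\square$$

### 4.2 Hardness of Identity Testing

*Proof of Theorem 2.5.* Let $c>0$ be a sufficiently small constant. For each of the three terms of $m_{\rm id}$, we show that $\Delta<0.2$ if $m$ is at most $c$ times that term. The last two terms need attention only when $K<\infty$.

Suppose $m\le cm_0$, and take $J=0$. By (8), $h^2/z\lesssim c$. So Lemma 4.4(2) applies and gives $\Delta^2\lesssim c^2$.

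Suppose $m\le cM/\lg x$, where $x=M/m_1$, and take $J=\lceil2\lg x\rceil$. By (8),

$$z\le x_J=RzJ^2\asymp\frac mMJ^2\lesssim cJ .$$

So Lemma 4.4(1) applies and gives $\Delta\lesssim c^2x^2/(e+x)^2\le c^2$.

Suppose $m\le cM/(K\lg^3y)$, where $y=M/(Km_0)$, and take $J=\lceil2\lg y\rceil$. Then $h\le x_J$, and by (8),

$$\frac{x_J^2}z=R^2zJ^4\asymp\frac{Km}MJ^4\lesssim cJ .$$

So Lemma 4.4(2) applies and gives $\Delta^2\lesssim c^2y^2/(e+y)^2\le c^2$. $\square$

### 4.3 Hardness of Closeness Testing

*Proof of Theorem 2.6.* The bound $\Omega(m_0)$ above used only yes-instances with $P=Q$. It therefore holds for closeness testing too, for every $D$ and $\alpha$.

To compare $m_0$ with the other terms, note that

$$\frac{N^{3/4}}\delta=m_0^{1/2}\Big(\frac Nu\Big)^{1/2},\qquad\frac{n\ell^{2/3}}{\delta^{4/3}}\ge\frac{N^{2/3}}{\delta^{4/3}}\ge m_0^{2/3}\Big(\frac Nu\Big)^{1/3}.$$

If $m_0>N/u$, then $m_2\le m_0$ and $M\le m_0$, and we are done. Otherwise $m_0\le m_2\le N/u$, so

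$$m_{\rm cl}\asymp m_2+\frac M{\lg(M/m_2)} .$$

Again let $c>0$ be a sufficiently small constant. Suppose $m\le cm_2$, and take $J=0$. Then $z\asymp mu/N\le c$. So Lemma 4.4(3) applies and gives $\Delta^2\lesssim c^3$.

Suppose $K<\infty$ and $m\le cM/\lg x$, where $x=M/m_2$. Take $J=\lceil4\lg x\rceil$. As before, $z\le x_J\lesssim cJ$. Lemma 4.4(3) gives

$$\Delta^2\lesssim c^3\,\frac{x^3+x^4}{(e+x)^4}\le c^3 .$$

In both cases $\Delta<0.2$, so no correct tester uses $m$ samples. $\square$

## A Proof of Lemma 3.2

The case $s=0$ is trivial, so assume $s>0$ and put $b=(\lambda-\mu)/s$. Let

$$U=\frac{(X-Y)^2-S}{S(S-1)}\quad\text{if }S\ge2,\qquad U=0\quad\text{otherwise}.$$

Thus $Z_L=US-U\kappa_L(S)$, and $S\sim{\rm Poi}(s)$.

Given $S=k\ge2$, the difference $X-Y$ is a sum of $k$ independent signs of mean $b$, and $U$ is the average of their $\binom k2$ pairwise products. Two distinct products have covariance $b^2-b^4$ if they share a sign, and covariance zero otherwise. Hence

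$$|U|\le1,\qquad\mathrm E[U\mid S=k]=b^2,\qquad\operatorname{Var}(U\mid S=k)\le\frac{2+4(k-2)b^2}{k(k-1)}.\tag{13}$$

**The mean.** Consider the entire function

$$g(s)=\frac{\sin^2\sqrt{Ls}}L=\sum_{j\ge1}\frac{(-1)^{j-1}2^{2j-1}L^{j-1}}{(2j)!}\,s^j .$$

Since $\mathrm E(S)_j=s^j$ and the series converges absolutely, $\mathrm E\,\kappa_L(S)=g(s)$. Also $S-\kappa_L(S)=0$ when $S\le1$. Therefore

$$F=b^2\big(s-g(s)\big)=\frac{(\lambda-\mu)^2}s\Big(1-\frac{\sin^2\sqrt{Ls}}{Ls}\Big).$$

Part (1) follows from the inequalities

$$\max\Big\{0,\,1-\frac y3\Big\}\le\frac{\sin^2\sqrt y}y\le\frac1{1+y/3}\qquad(y>0).$$

The left one is a Taylor bound. The right one follows from $\sin^2\le1$ when $y\ge3/2$. For $y\le3/2$, use the Taylor bound $\sin^2(\sqrt y)/y\le1-y/3+2y^2/45$ together with

$$\Big(1+\frac y3\Big)\Big(1-\frac y3+\frac{2y^2}{45}\Big)=1-\frac{y^2}{15}+\frac{2y^3}{135}\le1 .$$

**The variance of $US$.** Let $S'=S\,\mathbf 1\{S\ge2\}=S-\mathbf 1\{S=1\}$. We have $S'\le S(S-1)$ and $S'^2\le2S(S-1)$. It follows that

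$$\mathrm ES'\le\min\{s,s^2\},\qquad\operatorname{Var}S'\le4\min\{s,s^2\},\qquad\Pr[S\ge2]\le\min\{1,s^2\}.$$

By (13) and the law of total variance,

$$\operatorname{Var}(US)\le4\Pr[S\ge2]+4b^2\,\mathrm ES'+b^4\operatorname{Var}S'\lesssim\min\{1,s^2\}+b^2\min\{s,s^2\}.$$

By part (1), $b^2\min\{s,s^2\}=(\lambda-\mu)^2/\max\{s,1\}\le4F$. So

$$\operatorname{Var}Z_L\lesssim F+\min\{1,s^2\}+\mathrm E\big[\kappa_L(S)^2\,\mathbf 1\{S\ge2\}\big].\tag{14}$$

It remains to bound the last term in two ways.

**Proof of part (2).** For all complex $w$, we have $\sum_k\kappa_L(k)w^k/k!=e^wg(w)$. Fix $k\ge1$, let $w=ke^{i\varphi}$ with $|\varphi|\le\pi$, and put $y=|\operatorname{Im}\sqrt w|=\sqrt k\,|\sin(\varphi/2)|$. Then $\operatorname{Re}w=k-2y^2$ and $|g(w)|\le e^{2\sqrt L\,y}\le e^{L+y^2}$. Consequently,

$$|e^wg(w)|\le e^{k+L-y^2}\le e^{k+L}e^{-k\varphi^2/\pi^2}.$$

Cauchy's coefficient formula and Stirling's bound give

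$$|\kappa_L(k)|\le\frac{k!\,e^{k+L}}{2\pi k^k}\int_{-\pi}^{\pi}e^{-k\varphi^2/\pi^2}\,d\varphi\lesssim e^L .$$

So the last term of (14) is $\lesssim e^{2L}\min\{1,s^2\}$, which proves part (2).

**Proof of part (3).** For $s\le9$, the product formula for falling factorials gives

$$\mathrm E\big[(S)_j^2\big]=\sum_{r=0}^j\binom jr^2(j-r)!\,s^{j+r}\le j!\,s^j(1+s)^j\le j!\,(10s)^j .$$

Put $y=4L\sqrt{10s}$. By Minkowski's inequality and $(2j)!\ge(j!)^2$,

$$\big\|\kappa_L(S)\,\mathbf 1\{S\ge2\}\big\|_2\le\|S'\|_2+\frac1L\sum_{j\ge2}\frac{y^j}{(j!)^{3/2}}\le\sqrt2\,s+\frac{y^2}L\Big(\sum_{j\ge0}\frac{y^{2j/3}}{j!}\Big)^{3/2}.$$

The right side equals $\sqrt2\,s+160Ls\exp(\tfrac32y^{2/3})$, which is $\lesssim Ls\exp\big(C(L^2s)^{1/3}\big)$. Squaring and substituting into (14) proves part (3). $\square$
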